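\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\overline{\Phi}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf Optimal Multistage Tests for a Normal Mean under a Cap on the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's multistage tests for a normal mean have guaranteed error probabilities and a bounded sample number, but the bound is well above the size $n_0$ of the best fixed-sample test. We give closed-form plans with the same guarantees for every cap $m>n_0$. One such plan is asymptotically optimal at all values of the mean simultaneously, among all sequential tests with that cap. This holds when the error probabilities tend to zero, and also when they are fixed and $m/n_0\to1$. In the second regime we find the largest possible expected saving of observations to three terms, and the exact first-order loss from using $s$ stages. For example, one observation above the fixed sample size buys an expected saving of $(1+\Z_\beta^2+o(1))\,n_0/(2\log n_0)$ at the alternative, and no more. The results for fixed error probabilities extend to unknown variance.
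\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent Gaussian observations with mean $\mu$ and variance $\sigma^2$, and put $\theta=(\mu-\gamma)/\sigma$ for a given $\gamma$. We wish to decide between $\mathscr H_0:\theta\le-\vep$ and $\mathscr H_1:\theta\ge\vep$ subject to
\begin{equation}\label{req}
\PP_\theta\{\text{Reject }\mathscr H_0\}\le\alpha\quad(\theta\le-\vep),\qquad
\PP_\theta\{\text{Accept }\mathscr H_0\}\le\beta\quad(\theta\ge\vep),
\end{equation}
where $\vep>0$ and $\alpha,\beta\in(0,\frac12)$. Let $\Z_a$ be the upper $a$-quantile of the standard normal law. By the Neyman--Pearson lemma, a test that satisfies (\ref{req}) and never takes more than $m$ observations must have
\[
m\ge n_0:=\frac{(\Z_\alpha+\Z_\beta)^2}{4\vep^2}.
\]

Wald's sequential probability ratio test \cite{Wald} obeys no such cap. Chen \cite[Theorems 1 and 3]{Chen} constructed plans with at most $\tau$ stages that do. They leave three things open. First, the cap is dictated by the method: it is the fixed sample size for errors $\zeta\alpha,\zeta\beta$, with validity proved for $\zeta\le1/\tau$ and larger $\zeta$ left to a numerical search. For $\alpha=\beta=0.05$ and $\tau=5$ the proved cap is about $2n_0$. Second, for unknown variance the theorem asserts validity only for small enough $\zeta$. Third, the average sample number is not compared with a lower bound.

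Efficiency is well understood when $\alpha,\beta\to0$. See Schwarz \cite{Schwarz} and Lai \cite{Lai} for sequential tests, Lorden \cite{Lorden} and Bartroff \cite{Bar06} for three-stage tests and $t$-tests, and \cite{Bar07,LS,XF} for other multistage designs. That theory does not apply when $\alpha$ and $\beta$ are fixed. There, Eales and Jennison \cite{EJ} compute numerically the best group sequential test for one mean or one prior.

The work closest to ours stops a fixed-sample test once its verdict is unlikely to be reversed. This idea goes back to the stochastic curtailment of Lan, Simon and Halperin \cite{LSH}, and we use it throughout. The elliptical part of our boundary has the shape of Xiong's sequential conditional probability ratio test \cite{Xiong}. Koning and van Meer \cite{KM} and Holmes and Walker \cite{HW} have revived the idea, and \cite{HW} reports large simulated savings from a $2\%$ increase of the cap. At $m=n_0$ no early rejection is possible \cite{CWAR}. In a Brownian model of a trading signal, Bonacorsi \cite{Bon} quantifies the value of early rejection when the horizon exceeds the critical one by a vanishing amount. That is a one-sided relative of Theorem 3 below, and we claim no priority for the question or for the order of the leading term.

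Our results are as follows. i) Every cap $m>n_0$ and every choice of stages admits a valid closed-form plan; on Chen's stages it never stops later than Chen's plan. ii) A single plan asymptotically attains, at every $\theta$, the least average sample number of all tests with cap $m$. iii) For fixed $\alpha,\beta$ and a tight cap, the optimal saving is determined to three terms. iv) For fixed $\alpha,\beta$, the same is done for unknown variance. v) The loss from using few stages is determined. To our knowledge the optimality statements ii)--v) are new for fixed $\alpha,\beta$.

A \emph{plan} is specified by statistics $T_n$, sample sizes $n_1<\dots<n_s=m$ with $s\ge2$, and thresholds $a_\ell,b_\ell$ with $a_s=b_s$. At stage $\ell$ it rejects $\mathscr H_0$ if $T_{n_\ell}>b_\ell$, accepts $\mathscr H_0$ if $T_{n_\ell}\le\min(a_\ell,b_\ell)$, and otherwise continues. A \emph{test with cap $m$} is any procedure, possibly randomized and fully sequential, that satisfies (\ref{req}) and whose sample number $\n$ lies in $\{1,\dots,m\}$.

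Section 2 treats known variance, Section 3 unknown variance, and Section 4 the number of stages. Section 5 concludes, and the appendices contain the proofs.

We write $\phi$ and $\Q$ for the standard normal density and upper tail, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The relation $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$ stays between two positive constants. The \emph{saving} of a test at $\theta$ is $m-\E_\theta\n$.

\section{Testing the Mean under a Cap with Known Variance}

Let $T_n=\sqrt n(\overline X_n-\gamma)/\sigma$. Take an integer $m>n_0$ and a number $c$ such that
\[
p_0:=\vep\sqrt m+c>\Z_\alpha,\qquad p_1:=\vep\sqrt m-c>\Z_\beta .
\]
The fixed-sample test that rejects when $T_m>c$ leaves unused the error probabilities
\[
\Delta_0=\alpha-\Q(p_0),\qquad \Delta_1=\beta-\Q(p_1).
\]
We spend them only on early decisions which that test would reverse. For $0<u<1$ and $p,R>0$ let
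\[
G(u,p,R)=\begin{cases}R&\text{if }R\sqrt u\le p,\\ p\sqrt u+\sqrt{(R^2-p^2)(1-u)}&\text{otherwise.}\end{cases}
\]

\begin{theorem}
Let $n_1<\dots<n_s=m$ be any positive integers, $u_\ell=n_\ell/m$ and $R_i=\Z_{\Delta_i/(s-1)}$. Put $a_s=b_s=c$ and
\[
a_\ell=\vep\sqrt{n_\ell}-G(u_\ell,p_1,R_1),\qquad b_\ell=G(u_\ell,p_0,R_0)-\vep\sqrt{n_\ell}\qquad(\ell<s).
\]

(I) The plan satisfies (\ref{req}), and its acceptance probability is nonincreasing in $\theta\in\mathbb R$. Requirement (\ref{req}) still holds if interim stages are skipped according to the data.

(II) Take the sample sizes and the final threshold from a plan of \cite[Theorem 1]{Chen} with $\zeta\le1/\tau$. Then on every sample the present plan stops no later than that plan.
\end{theorem}

The proof is in Appendix A. From now on $c=(\Z_\alpha-\Z_\beta)/2$, which is allowed for every $m>n_0$. Let $N^*(\theta)$ be the infimum of $\E_\theta\n$ over all tests with cap $m$. The competing test may thus be designed for the true $\theta$. Put $L_i=\log(1/\Delta_i)$ and
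\[
v(x,p,R)=\begin{cases}1&\text{if }x\le0,\\[2pt]
\dfrac{R^2-p^2}{R^2-p^2+(x-p)^2}&\text{if }p<x<R^2/p,\\[8pt]
1\wedge (R^2/x^2)&\text{otherwise,}\end{cases}
\]
\[
\nu(\theta)=m\min\Big\{v\big(\sqrt m(\vep+\theta),p_0,\sqrt{2L_0}\big),\ v\big(\sqrt m(\vep-\theta),p_1,\sqrt{2L_1}\big)\Big\}.
\]
As stages we use the distinct elements of
\begin{equation}\label{grid}
\big\{\lceil m/(1+e^{j\rho})\rceil:\ j\in\mathbb Z\big\},\qquad\rho>0 .
\end{equation}
There are at most $3+2\rho^{-1}\log m$ of them, and the largest is $m$.

\begin{theorem}
Let $\alpha,\beta,\vep,m,\rho$ vary so that $\alpha,\beta$ stay bounded away from $\frac12$, $m\ge3$, $\rho\to0$, $L_0\wedge L_1\to\infty$ and $\log(\rho^{-1}\log m)=o(L_0\wedge L_1)$. Suppose that either $\alpha,\beta\to0$ or $L_0/L_1\to1$. Then the plan of Theorem 1 with stages (\ref{grid}) satisfies, uniformly in $\theta\in\mathbb R$,
\[
(1-o(1))\,\nu(\theta)\le N^*(\theta)\le\E_\theta\n\le(1+o(1))\,\nu(\theta)+1 .
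\]
\end{theorem}

The proof is in Appendix B. As an example, let $\alpha=\beta\le\frac14$, $\vep\le1$ and $m=\lceil n_0\rceil+1$. Then $\Delta_i\le m^{-1/2}$, so the theorem applies with $\rho=1/\log m$ whenever $n_0\to\infty$, whether this is due to $\alpha$ or to $\vep$. For fixed $\vep$ it gives the classical value $2\log(1/\alpha)/(\vep+|\theta|)^2$.

Now fix $\alpha$ and $\beta$, and put
\[
\delta=\frac m{n_0}-1,\qquad L=\log\frac1\delta .
\]
If $\delta\to0$, then $\Delta_i\asymp\delta$, and the formula for $\nu$ gives, uniformly in $\theta$,
\begin{equation}\label{harm}
\frac1{\nu(\theta)}\sim\frac1m+\frac{\theta^2}{2L}.
\end{equation}
For $\theta$ of order $\vep$ this says only that $N^*(\theta)\sim m$. The next theorem finds the saving there. Let
\[
d=\theta\sqrt m-c,\qquad \kappa=1+d^2,\qquad Y=T_m-c,
\]
so that $Y$ has law $N(d,1)$ under $\PP_\theta$.

\begin{theorem}
Fix $\alpha,\beta$ and $B>0$. Let $\vep\to0$ and $\delta\to0$ with $L\le m^{1/3}$. Then, uniformly in $|\theta|\le B\vep$,
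\begin{equation}\label{three}
m-N^*(\theta)=\frac{\kappa\,m}{2L-3\log(2L)+\Gamma(d)+o(1)},\qquad
\Gamma(d)=\kappa+2\log(2\kappa)-\frac{\E_\theta[Y^2\log Y^2]}{\kappa}.
\end{equation}
Moreover, one test that does not depend on $\theta$ attains this saving with $O(1)$ in place of $\Gamma(d)+o(1)$.
\end{theorem}

The proof is in Appendix C. For $m=\lceil n_0\rceil+1$ we have $L=\log n_0+O(1)$, and $d\to\Z_\beta$ at $\theta=\vep$. This gives the example in the abstract. The same saving is available with $m=\lceil n_0\rceil$ if $\lceil n_0\rceil-n_0$ stays away from zero.

\section{Testing the Mean under a Cap with Unknown Variance}

A test must now satisfy (\ref{req}) for every $\sigma$. Let $\wh\sigma_n^2$ be the unbiased sample variance and $\wh T_n=\sqrt n(\overline X_n-\gamma)/\wh\sigma_n$. Every fixed-sample $t$-test that meets (\ref{req}) strictly yields a multistage plan with the same cap.

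\begin{theorem}
Suppose that $\wh\Delta_0=\alpha-\PP_{-\vep}\{\wh T_m>\wh c\}$ and $\wh\Delta_1=\beta-\PP_{\vep}\{\wh T_m\le\wh c\}$ are positive. Let $2\le n_1<\dots<n_s=m$ and $a_s=b_s=\wh c$. For $\ell<s$ choose $a_\ell,b_\ell$ with
\[
\PP_{-\vep}\{\wh T_{n_\ell}>b_\ell,\ \wh T_m\le\wh c\}=\frac{\wh\Delta_0}{s-1},\qquad
\PP_{\vep}\{\wh T_{n_\ell}\le a_\ell,\ \wh T_m>\wh c\}=\frac{\wh\Delta_1}{s-1}.
\]
Then the plan based on $\wh T_n$ has the properties in Theorem 1(I) for every $\sigma$.
\end{theorem}

The proof is in Appendix A. These two-stage probabilities do not depend on $\sigma$ and are of the kind evaluated in \cite[Section 4]{Chen}. Let $\wh N^*(\theta,\sigma)$ be the least average sample number at $(\theta,\sigma)$ among tests with cap $m$. The competing tests need not be scale invariant.

\begin{theorem}
Fix $\alpha,\beta$ and $B>0$. Let $\vep,\delta,\rho\to0$ with $m\ge n_0+1+c^2/2$ and $\log(\rho^{-1}\log m)=o(L)$. Put $\wh c=c\sqrt{1+c^2/(2m)}\,/\,\E[\wh\sigma_m/\sigma]$.

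(I) Eventually $\wh\Delta_0,\wh\Delta_1>0$. The plan of Theorem 4 with the stages (\ref{grid}) other than $1$ satisfies, uniformly in $|\theta|\le B$ and $\sigma>0$,
\[
\E_\theta\n\sim\wh N^*(\theta,\sigma)\sim\wh\nu(\theta):=\Big(\frac1m+\frac{\log(1+\theta^2)}{2L}\Big)^{-1}.
\]

(II) If also $m-n_0\to\infty$, then (\ref{three}) holds for $\wh N^*$, uniformly in $|\theta|\le B\vep$ and $\sigma>0$.
\end{theorem}

The proof is in Appendix D.

\section{The Number of Stages}

Let $\kappa_s$ be the supremum of $\sum_{j=1}^{s-1}(t_j-t_{j-1})\PP_\theta\{Y^2>t_j\}$ over $0=t_0<t_1<\dots<t_{s-1}$. Equivalently, it is the supremum of the means of random variables that lie between $0$ and $Y^2$ and take at most $s-1$ positive values. Thus $\kappa_s<\kappa$, and $\kappa_s\to\kappa$ as $s\to\infty$.

\begin{theorem}
Assume the hypotheses of Theorems 2 and 3 if the variance is known, and those of Theorem 5 if it is not. Let $|\theta|\le B\vep$.

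(I) Fix $s\ge2$. Among tests that can stop only at $s$ predetermined sample sizes, the largest being $m$, the best saving is $(\kappa_s+o(1))\,m/(2L)$. Plans of Theorem 1, respectively Theorem 4, attain it.

(II) The plan with stages (\ref{grid}) has the optimal saving $(\kappa+o(1))\,m/(2L)$ at all these $\theta$. So does a three-stage test, not depending on $\theta$, whose second sample size is chosen from the data.
\end{theorem}

The proof is in Appendix E.

\section{Conclusion}

The cap of a multistage test can be lowered to essentially the fixed sample size, and Theorems 2, 3 and 5 give the price in average sample number. The error guarantees of Theorems 1 and 4 hold at every sample size. The optimality statements are asymptotic, on a logarithmic scale. They do not cover the case in which $\alpha$, $\beta$ and $\delta$ are all fixed, and for unknown variance they are proved only for fixed $\alpha,\beta$.

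\appendix

\section{Proof of Theorems 1 and 4}

In all proofs we take $\gamma=0$ and, unless stated otherwise, $\sigma=1$. All of $X_1,\dots,X_m$ are defined, whether or not the test looks at them. The $\sigma$-field $\mathcal F_n$ is generated by $X_1,\dots,X_n$ and any randomization. The map $X\mapsto-X$ exchanges the two hypotheses, so each statement about rejection has a mirror statement about acceptance.

\begin{lemma}\label{wedge}
The function $G$ is nonincreasing in $u$, and $\sqrt{1-u}\le\partial G/\partial R\le1$. Also
\[
R\sqrt{1-u}\le G\le\min\{R,\ p\sqrt u+R\sqrt{1-u}\}.
\]
If $U,V$ are independent standard normal variables, then $\PP\{U>G,\ \sqrt u\,U+\sqrt{1-u}\,V\le p\}\le\Q(R)$.
\end{lemma}

\begin{proof}
The two formulas for $G$ agree when $R\sqrt u=p$. If $R\sqrt u\le p$, then $p\sqrt u+R\sqrt{1-u}\ge Ru+R(1-u)=R$, and all claims are clear.

Let $R\sqrt u>p$. Then $y_*=p\sqrt{1-u}-\sqrt{u(R^2-p^2)}$ is negative, and
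\[
\frac{\partial G}{\partial u}=\frac{y_*}{2\sqrt{u(1-u)}}<0,\qquad
\frac{\partial G}{\partial R}=\frac{R\sqrt{1-u}}{\sqrt{R^2-p^2}}\in[\sqrt{1-u},1].
\]
The bounds on $G$ follow by integrating in $R$ and from its formula. We have $G^2+y_*^2=R^2$ and $\sqrt u\,G+\sqrt{1-u}\,y_*=p$. On the event in question, therefore, $U>G$ and $V<y_*$. Hence $GU+y_*V>R^2$, which has probability $\Q(R)$.
\end{proof}

Whichever stages are skipped, rejection implies that $T_{n_\ell}>b_\ell$ for some $\ell\le s$. Adding a positive constant to all observations increases every $T_n$. So for $\theta\le-\vep$,
\[
\PP_\theta\{\text{Reject }\mathscr H_0\}\le\PP_{-\vep}\{T_m>c\}+\sum_{\ell<s}\PP_{-\vep}\{T_{n_\ell}>b_\ell,\ T_m\le c\}.
\]
Under $\PP_{-\vep}$ we can write $T_{n_\ell}+\vep\sqrt{n_\ell}=U$ and $T_m+\vep\sqrt m=\sqrt{u_\ell}\,U+\sqrt{1-u_\ell}\,V$. By Lemma \ref{wedge}, the right side is at most $\Q(p_0)+(s-1)\Q(R_0)=\alpha$. The mirror argument gives $\beta$. If the plan rejects a sample at stage $\ell$, then it rejects every upward shift of that sample by stage $\ell$. This proves monotonicity, for any plan, and completes (I).

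For (II), Chen's plan has $s\le\tau$, $2\vep\sqrt m\ge\Z_{\zeta\alpha}+\Z_{\zeta\beta}$ and $c=(\Z_{\zeta\alpha}-\Z_{\zeta\beta})/2$. It continues at stage $\ell<s$ when
\[
\vep\sqrt{n_\ell}-\Z_{\zeta\beta}<T_{n_\ell}\le\Z_{\zeta\alpha}-\vep\sqrt{n_\ell}.
\]
Here $p_0\ge\Z_{\zeta\alpha}$, so $\Delta_0\ge(1-\zeta)\alpha\ge(s-1)\zeta\alpha$ and $G(u_\ell,p_0,R_0)\le R_0\le\Z_{\zeta\alpha}$. With the mirror bound, our continuation interval lies inside Chen's.

In Theorem 4, the first probability decreases continuously in $b_\ell$ from a value above $1-\alpha>\wh\Delta_0$ to zero. So $b_\ell$ exists, and likewise $a_\ell$. An upward shift increases every $\wh T_n$, and the proof of (I) applies. \qed

\section{Proof of Theorem 2}

Let $h=\vep(\sqrt m-\sqrt{n_0})$, so that $p_0=\Z_\alpha+h$ and $p_1=\Z_\beta+h$. We first show that every test with cap $m$ must nearly agree with the fixed-sample test.

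\begin{lemma}\label{rigid}
Every test with cap $m$ satisfies $\PP_{-\vep}\{\text{Reject }\mathscr H_0,\ T_m\le c-1\}\le2\Delta_0/(1-e^{-2\vep\sqrt m})$.
\end{lemma}

\begin{proof}
Let $\psi$ be the indicator of rejection and $\psi^*=1\{T_m>c+h\}$. Then $\E_\vep\psi^*=1-\beta\le\E_\vep\psi$. The variable $\Lambda=\exp(2\vep\sqrt m\,(T_m-c-h))$ is a positive multiple of $d\PP_\vep/d\PP_{-\vep}$. Hence
\[
\E_{-\vep}[(\psi-\psi^*)(1-\Lambda)]\le\alpha-\Q(\Z_\alpha+2h)\le2\Delta_0,
\]
where the last step uses that $\phi$ decreases on $[0,\infty)$. The integrand is nonnegative. On the event in question it is at least $1-e^{-2\vep\sqrt m}$.
\end{proof}

Since $2\vep\sqrt m\ge\Z_\alpha+\Z_\beta$ is bounded away from zero, this bound is $O(\Delta_0)$.

Let $\theta$ vary arbitrarily along the sequence and fix $\eta\in(0,1)$. Put $x=\sqrt m(\vep+\theta)$, $R=\sqrt{2L_0}$, $v_0=v(x,p_0,R)$ and
\[
J(u)=x^2u+\frac{(xu-p_0)_+^2}{1-u},\qquad0<u<1 .
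\]
Suppose $x>0$. Solving $J(u)=R^2$ shows that $v_0$ is the root if there is one, and that $v_0=1$ otherwise. If $v_0<1$, then
\begin{equation}\label{root}
x\sqrt{v_0}=G(v_0,p_0,R).
\end{equation}
Indeed, if $xv_0\le p_0$, both sides equal $R$. Otherwise $R\sqrt{v_0}>p_0$, and the point $\big(x\sqrt{v_0},(p_0-xv_0)/\sqrt{1-v_0}\big)$ solves the two equations for $(G,y_*)$ in Lemma \ref{wedge}. They have only one solution with a negative second coordinate. Finally, $J(u)/u$ is nondecreasing, so
\begin{equation}\label{sub}
J(u)\le(1-\eta)R^2\qquad\text{for }u\le(1-\eta)v_0 .
\end{equation}

\paragraph{Lower bound.} Take any test with cap $m$. Let $n=\lfloor(1-\eta)\nu\rfloor$, which we may assume positive, and $u=n/m$. Let $\mathcal A$ be the event of rejection by time $n$. We show that $\PP_\theta(\mathcal A)\to0$. With the mirror statement this gives $\E_\theta\n\ge(1-\eta-o(1))\nu$.

If $x\le0$ and $\alpha\to0$, the claim follows from (\ref{req}). In the other cases $J(u)\le(1-\eta+o(1))R^2$. For $x>0$ this is (\ref{sub}). For $x\le0$ and $L_0\sim L_1$, the mirror of (\ref{sub}) gives $J(u)\le m(\vep-\theta)^2u\le2(1-\eta)L_1$.

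Fix $K>0$ and let $y=(xu-p_0+K+1)_+/\sqrt{1-u}$. Let $\mathbb Q$ give mean $\theta$ to the first $n$ observations and mean $-\vep-y/\sqrt{m-n}$ to the others. Then $\mathbb Q(\mathcal A)=\PP_\theta(\mathcal A)$ and $\mathbb Q\{T_m>c-1\}\le\Q(K)$. The mean vectors of $\mathbb Q$ and $\PP_{-\vep}$ are at distance
\[
\lambda=\sqrt{x^2u+y^2}\le\sqrt{J(u)}+(K+1)/\sqrt\eta .
\]
If $\PP_\theta(\mathcal A)\ge2\Q(K)$ along a subsequence, the Neyman--Pearson lemma gives
\[
\PP_{-\vep}(\mathcal A\cap\{T_m\le c-1\})\ge\Q(\lambda+K)\ge e^{-(1-\eta+o(1))L_0}.
\]
This contradicts Lemma \ref{rigid}. Since $K$ is arbitrary, the claim follows.

\paragraph{Upper bound.} If $\nu>(1-\eta)m$, then $\n\le\nu/(1-\eta)$. Otherwise, by symmetry, let $\nu=mv_0$ with $v_0\le1-\eta$. By (\ref{root}) and Lemma \ref{wedge}, $g:=x\sqrt{v_0}\ge R\sqrt\eta\to\infty$. Also $R_0\le\sqrt{2\log(s/\Delta_0)}=(1+o(1))R$. So by Lemma \ref{wedge}, $G(u_\ell,p_0,R_0)\le(1+o(1))g$ at all interim stages with $n_\ell\ge\nu$. At such a stage $T_{n_\ell}+\vep\sqrt{n_\ell}$ has law $N(g\sqrt{n_\ell/\nu},1)$.

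For each $y\in(0,m)$ the set (\ref{grid}) meets $[y,e^\rho y+1]$. Hence, for all $t\ge1$,
\[
\PP_\theta\{\n>e^\rho t\nu+1\}\le\Q\big(g(\sqrt t-1-o(1))\big),
\]
with $o(1)$ independent of $t$. Integration gives $\E_\theta\n\le(1+o(1))\nu+1$. Now let $\eta\to0$. \qed

\section{Proof of Theorem 3}

Here $d$, $p_0$ and $p_1$ are bounded. The letter $C$ denotes positive constants depending only on $\alpha,\beta,B$, and $\E$ means $\E_\theta$. Put $r_n=1-n/m$ and
\[
M_n=\E[Y\mid\mathcal F_n]=\sqrt{n/m}\;T_n-cn/m+d\,r_n .
\]
For a given test write $r=r_{\n}$, $M=M_{\n}$, and $z=|M|/\sqrt r$ when $r>0$. The saving is $m\,\E r$. Given $\mathcal F_{\n}$, the law of $Y$ is $N(M,r)$. Thus, for every stopping time,
\begin{equation}\label{wald}
\E M^2=\kappa-\E r,\qquad\E(Y-M)^2=\E r,\qquad\E M^4\le\E Y^4\le C .
\end{equation}
Let $\mathcal E=\E[Y^2\log Y^2]$. By (\ref{wald}) and uniform integrability, if $\E r\to0$, then $\E[M^2\log M^2]$ and $\E[M^2\log(M^2\wedge L)]$ both equal $\mathcal E+o(1)$.

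Define $z_0>0$ by $\phi(z_0)/z_0^3=\delta\phi(d)/(2\kappa)$. Then
\begin{equation}\label{z0}
z_0^2=2L-3\log(2L)+d^2+2\log(2\kappa)+o(1),\qquad\phi(z_0)\asymp\delta L^{3/2}.
\end{equation}
Let $F=\{\text{Reject},\,Y\le0\}\cup\{\text{Accept},\,Y>0\}$ and
\[
W(y)=\frac{e^{-dy}\,|e^{p_1y}-e^{-p_0y}|}{p_0+p_1},\qquad
\mathcal B=\frac{\phi(d)}{p_0+p_1}\Big(\frac{\Delta_0}{\phi(p_0)}+\frac{\Delta_1}{\phi(p_1)}\Big).
\]
Since $\Delta_i/\phi(p_i)\sim h$ and $2h/(p_0+p_1)\sim\delta/2$, we have $\mathcal B\sim\delta\phi(d)/2=\kappa\phi(z_0)/z_0^3$. The next lemma combines the two error constraints into one, as in the Lagrangian formulation of \cite{EJ}.

\begin{lemma}\label{budget}
A procedure with $\n\le m$ and error probabilities $\alpha'$ at $-\vep$ and $\beta'$ at $\vep$ satisfies
\begin{equation}\label{id}
\mathcal B-\E[W(Y);F]=\frac{\phi(d)}{p_0+p_1}\Big(\frac{\alpha-\alpha'}{\phi(p_0)}+\frac{\beta-\beta'}{\phi(p_1)}\Big).
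\end{equation}
On $\{r>0\}$, the variable $\xi=\E[W(Y)1_F\mid\mathcal F_{\n}]$ is at least $\sqrt r\,\phi(z)/(C(1+z)^2)$. As $z\to\infty$, it is at least $(1+o(1))|M|\phi(z)/z^3$, with equality if the procedure rejects exactly when $M>0$. The $o(1)$ is uniform in $r$.
\end{lemma}

\begin{proof}
We have $\alpha'-\Q(p_0)=\PP_{-\vep}\{\text{Reject},Y\le0\}-\PP_{-\vep}\{\text{Accept},Y>0\}$, and the mirror identity for $\beta'$. The densities of $\PP_{-\vep}$ and $\PP_\vep$ with respect to $\PP_\theta$ are $\phi(p_0)e^{-(p_0+d)Y}/\phi(d)$ and $\phi(p_1)e^{(p_1-d)Y}/\phi(d)$. Dividing the two identities by $\phi(p_0)$ and $\phi(p_1)$ and adding gives (\ref{id}).

By the mean value theorem, $|y|e^{-C|y|}\le W(y)\le|y|e^{C|y|}$. If the decision follows the sign of $M$, the substitution $|y|=t\sqrt r$ places $\xi$ between the two numbers
\[
\sqrt r\,\phi(z)\int_0^\infty t\,e^{-(z\pm C)t-t^2/2}\,dt .
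\]
For the opposite decision the lower bound still holds, because $\phi(t-z)\ge\phi(t+z)$. Both integrals are asymptotic to $z^{-2}$, and the claims follow.
\end{proof}

\begin{lemma}\label{conv}
For a test with cap $m$, let $H=\{r\ge L^{-3},\ z^2\ge z_0^2-8\log L\}$. Then $\E[r;H^c]=O(L^{-3})$ and
\[
(z_0^4+z_0^2)\,\E r\le\kappa z_0^2+\mathcal E+o(1).
\]
\end{lemma}

\begin{proof}
By (\ref{id}), $\E\xi\le\mathcal B=O(\delta)$. On $\{r\ge L^{-3}\}\setminus H$, Lemma \ref{budget} and (\ref{z0}) give $\xi\ge\delta L^3/C$. This event therefore has probability $O(L^{-3})$, which proves the first claim. On $H$ we have $r=M^2/z^2$, so $\E r=O(1/L)$.

On $H$ put $t=\max(z_0^2-z^2,-L^{1/4})$. Then $t^2=o(z_0^2)$ uniformly, so
\[
z_0^4\,r\le\frac{z_0^4M^2}{z_0^2-t}=M^2(z_0^2+t+o(1)).
\]
Where $t>-L^{1/4}$, we have $z\sim z_0$ and $\xi\ge(1+o(1))|M|e^{t/2}\phi(z_0)/z_0^3$. Elsewhere $e^{t/2}=o(1)$. Hence $\E[|M|e^{t/2};H]\le\kappa+o(1)$.

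The inequality $\log y\le y-1$ with $y=e^{t/2}/|M|$ gives $M^2t\le M^2\log M^2+2|M|e^{t/2}-2M^2$. Therefore
\[
z_0^4\,\E r\le\E\big[(z_0^2-2)M^2+M^2\log M^2;\,H\big]+2\kappa+o(1).
\]
The integrand is at least $-e^{1-z_0^2}$ everywhere, so we may drop $H$ at a cost of $o(1)$. Now apply (\ref{wald}).
\end{proof}

We prove the matching construction for known and unknown variance together.

\begin{lemma}\label{ach}
Fix $\eta>0$ and let $A=z_0^2+\eta$. Eventually there is a test with cap $m$ such that
\[
(A^2+A)\,\E r\ge\kappa A+\mathcal E+o(1).
\]
If $m-n_0\to\infty$, there is such a test based only on the statistics $\wh T_n$.
\end{lemma}

\begin{proof}
In the first case put $\wt T_n=T_n$ and $\iota=0$. In the second put $\wt T_n=\wh T_n$ and $\iota=m^{-1/2}$; then $\iota^2=o(\delta)$ and $L\le\log m$. Let $\wt M_n$ be $M_n$ with $\wt T_n$ in place of $T_n$, and let $I=\{n:L^{-3}\le r_n\le\frac12\}$. Stop at the first $n\in I$ with
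\begin{equation}\label{rule}
\wt M_n^2/r_n+\log(\wt M_n^2\wedge L)\ge A,
\end{equation}
and reject exactly when $\wt M_n>0$. If there is no such $n$, take $m$ observations and reject exactly when $\wt T_m>c+y$, where $y$ is chosen below. The left side of (\ref{rule}) increases with $|\wt M_n|$, so this is a plan. By Appendix A it suffices to check its errors at $\pm\vep$.

We use the standard chi-square bound
\begin{equation}\label{chi}
\PP\{|\wh\sigma_n-1|>x\}\le2e^{-nx^2/C},\qquad0<x\le1 .
\end{equation}
The event $\mathcal G=\{\max_{n\in I}|\wt M_n-M_n|\le L^{-4}\}$ has probability $1-o(\delta)$ under $\theta$ and under $\pm\vep$. In the first case this is trivial. In the second, $\mathcal G$ holds once $|\sum_{i\le n}X_i|\le L\sqrt m$ and $|\wh\sigma_n-1|\le m^{-1/3}$ for all $n\in I$. So the claim follows from (\ref{chi}) and the Gaussian maximal inequality. The densities in Lemma \ref{budget} then give $\E[W(Y);\mathcal G^c]=o(\delta)$.

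Call an early stop \emph{regular} if $|\wt M_{\n}-M|\le L^{-4}$. This event belongs to $\mathcal F_{\n}$, and all early stops in $\mathcal G$ are regular. By (\ref{rule}), $|\wt M_{\n}|\ge1/L$. So at a regular stop $M/\wt M_{\n}=1+O(L^{-3})$, and
\begin{equation}\label{reg}
z^2\ge A-\log(M^2\wedge L)-o(1)\ge(2-o(1))L .
\end{equation}

\emph{Type I error.} Let $|y|\le L^{-3}$. Under $\PP_{-\vep}$, given $\mathcal F_{\n}$, the law of $Y$ is $N(M-(d+p_0)r,\,r)$. So a regular stop disagrees with the rule ``reject if $Y>y$'' with conditional probability at most $\Q(z-C)\le\delta^{3/4}$. Since $T_m$ and $\wh\sigma_m$ are independent, the events $\{\wt T_m>c+y\}$ and $\{Y>y\}$ differ with probability $O(\iota)$. Hence
\[
\alpha'=\Q(p_0+y)+O(\delta^{3/4}+\iota).
\]
As $\alpha'$ is continuous in $y$ and $\Q(p_0)=\alpha-O(\delta)$, some $y=O(\delta^{3/4}+\iota)$ gives $\alpha'=\alpha$. Fix this $y$.

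\emph{Type II error.} At a regular stop, Lemma \ref{budget} and (\ref{reg}) give $\xi\le(e^{-\eta/2}+o(1))M^2\phi(z_0)/z_0^3$. Since $\E M^2\le\kappa$, regular stops contribute at most $(e^{-\eta/2}+o(1))\mathcal B$ to $\E[W(Y);F]$. Other early stops contribute $o(\delta)$.

On $F\cap\{\n=m\}$, the variable $Y$ lies between $0$ and $V$. Here $V=y$ in the first case and $V=(c+y)\wh\sigma_m-c$ in the second, so $V$ is independent of $Y$. Since $W(x)\phi(x-d)\le C|x|$, this event contributes $O(\E V^2)=O(y^2+\iota^2)=o(\delta)$. Thus $\E[W(Y);F]<\mathcal B$ eventually, and (\ref{id}) gives $\beta'<\beta$.

\emph{Saving.} The test has cap $m$, so $\E r=O(1/L)$ by Lemma \ref{conv}. Let
\[
f(x)=\frac{x^2}A+\frac{x^2\log(x^2\wedge L)}{A^2},\qquad\text{so that}\quad|f'(x)|\le\frac{C(1+|x|)}L\ \text{ a.e.}
\]
If (\ref{rule}) fails at $n$, then $r_n\ge f(\wt M_n)$, because $1/(A-t)\ge1/A+t/A^2$ for $t<A$. The stopping time $\tau=\min(\n,1+\max I)$ satisfies $r\le r_\tau\le r+L^{-3}$.

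Consider the part of $\mathcal G$ on which $\max_n|M_n|\le L^{1/4}$ and $\max_n|M_n-M_{n-1}|\le m^{-2/5}$. Its complement has probability $O(e^{-\sqrt L/C})$. On it, (\ref{rule}) fails at $\min I$. Hence $\tau-1\in I$, and (\ref{rule}) fails at $\tau-1$. Since $m\ge L^3$,
\[
r+2L^{-3}\ge r_{\tau-1}\ge f(\wt M_{\tau-1})\ge f(M_\tau)-C(1+|M_\tau|)L^{-11/5}.
\]
Take expectations, using Cauchy--Schwarz on the complement and (\ref{wald}) for $\tau$. This gives
\[
\E r\ge\E f(M_\tau)-o(L^{-2})=\frac{\kappa-\E r}A+\frac{\mathcal E+o(1)}{A^2}.\qedhere
\]
\end{proof}

Letting $\eta\to0$, Lemmas \ref{conv} and \ref{ach} show that the supremum of $\E r$ is $\kappa/(z_0^2+1-\mathcal E/\kappa+o(1))$. By (\ref{z0}) this is (\ref{three}).

For the last assertion, take the known-variance test of Lemma \ref{ach} designed for $d=0$ and $\eta=1$. Under another $\theta$ its statistic is $\wt M_n=M_n-d\,r_n$, and (\ref{rule}) gives $r_\tau\le C(1+M_\tau^2)/L$. The last step of the lemma then has the additional error $C\,\E[(1+|M_\tau|)r_\tau]/L=O(L^{-2})$. Hence $\E r\ge\kappa/A-O(L^{-2})$, where $A=2L-3\log(2L)+O(1)$. \qed

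\section{Proof of Theorem 5}

A test that is valid for all $\sigma$ is valid for the true $\sigma$, so $\wh N^*\ge N^*$. Also $L\le\log m$. Part (II) therefore follows from Lemmas \ref{conv} and \ref{ach}. For part (I) we first bound the thresholds.

\begin{lemma}\label{tb}
We have $\wh\Delta_i\asymp\delta$. For any stages with $\log s=o(L)$ there is $R\sim\sqrt{2L}$ such that, uniformly in $\ell<s$,
\begin{align}
(n_\ell-1)\log\Big(1+\frac{(b_\ell)_+^2}{n_\ell-1}\Big)&\le(2+o(1))L,\label{bA}\\
b_\ell&\le c\sqrt{u_\ell}+R\sqrt{1-u_\ell}+m^{-1/4}\qquad\text{if }n_\ell\ge m^{9/10}.\label{bB}
\end{align}
\end{lemma}

\begin{proof}
Let $w=\sqrt{1+c^2/(2m)}$ and $x=\vep\sqrt m+cw$. The variance of $\wh\sigma_m$ is $1/(2m)+O(m^{-2})$, and its third absolute central moment is $O(m^{-3/2})$. By Taylor's formula,
\[
\PP_{-\vep}\{\wh T_m>\wh c\}=\E\,\Q(\vep\sqrt m+\wh c\,\wh\sigma_m)=\Q(x)+\frac{c^2x\phi(x)}{4m}+O(m^{-3/2})=\Q(x/w)+O(m^{-3/2}).
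\]
Here $x/w-\Z_\alpha=\vep(\sqrt m/w-\sqrt{n_0})$. This is of exact order $\delta$, because
\[
m-n_0\ge m/w^2-n_0\ge m-c^2/2-n_0\ge(m-n_0)/(1+c^2/2).
\]
As $\delta\ge1/m$, we get $\wh\Delta_0\asymp\delta$, and likewise $\wh\Delta_1\asymp\delta$.

Put $\omega=(\wh\Delta_0\wedge\wh\Delta_1)/(s-1)=e^{-(1+o(1))L}$ and $R=\Z_{\omega/2}$. For $b\ge0$,
\[
\PP_{-\vep}\{\wh T_n>b\}\le\E e^{-b^2\wh\sigma_n^2/2}=\big(1+b^2/(n-1)\big)^{-(n-1)/2}.
\]
The left side is at least $\omega$ at $(n,b)=(n_\ell,b_\ell)$, which gives (\ref{bA}).

Let $b'$ be the right side of (\ref{bB}). By (\ref{chi}), $\wh\sigma_{n_\ell}$ and $\wh\sigma_m$ are within $m^{-1/3}$ of $1$ outside an event of probability $o(\omega)$. When they are, the inequalities $\wh T_{n_\ell}>b'$ and $\wh T_m\le\wh c$ imply
\[
T_m\le c':=c+Cm^{-1/3},\qquad T_{n_\ell}>c'\sqrt{u_\ell}+R\sqrt{1-u_\ell}.
\]
By Lemma \ref{wedge} with $p=\vep\sqrt m+c'$, this has $\PP_{-\vep}$-probability at most $\omega/2$. The total is less than $\omega$, so $b_\ell\le b'$.
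\end{proof}

By passing to subsequences, assume that $|\theta|\sqrt{m/(2L)}\to\lambda\in[0,\infty]$. In the upper bounds we take $\theta\ge0$ by symmetry.

\paragraph{The case $\lambda<\infty$.} Here $\theta\to0$, and (\ref{harm}) gives $\wh\nu\sim\nu\sim m/(1+\lambda^2)$. The lower bound follows from Theorem 2. The upper bound is trivial if $\lambda=0$. Otherwise take a stage with $u_\ell\to u\in(1/(1+\lambda^2),1)$. Then $\wh T_{n_\ell}/R\to\lambda\sqrt u>\sqrt{1-u}$ in probability. By (\ref{bB}), $\PP_\theta\{\n>n_\ell\}\to0$, so $\E_\theta\n\le(u+o(1))m$. Let $u$ decrease to $1/(1+\lambda^2)$.

\paragraph{The case $\lambda=\infty$.} Here $\wh\nu\sim2L/\log(1+\theta^2)$. So $\wh\nu\to\infty$, $\wh\nu=o(m)$ and $\theta^2\wh\nu\asymp L$.

Fix $t>1$. At interim stages with $n_\ell\ge t\wh\nu$, (\ref{bA}) and Bernoulli's inequality give $(b_\ell)_+^2/(n_\ell-1)\le\theta^2t^{-1/2}$ eventually. To continue past such a stage, the plan needs $\overline X_{n_\ell}\le t^{-1/8}\theta$ or $\wh\sigma_{n_\ell}\ge t^{1/8}$. This has probability at most $3e^{-k\theta^2n_\ell}$, where $k>0$ depends on $t$ and $B$. Hence $\PP_\theta\{\n>e^\rho y+1\}\le3e^{-k\theta^2y}$ for $y\ge t\wh\nu$. Integration gives
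\[
\E_\theta\n\le e^\rho t\wh\nu+1+O(\theta^{-2})=(t+o(1))\wh\nu .
\]

For the lower bound, let $\theta$ have either sign and fix $\eta\in(0,1)$. Take any test with cap $m$, and let $\mathcal A$ be the event of rejection by time $n=\lfloor(1-\eta)\wh\nu\rfloor$. We compare with a null law of a different variance. Put
\[
\sigma_1^2=1+\theta^2,\qquad y=2|\theta|n/\sqrt m+L^{1/4}=o(\sqrt L).
\]
Under $\PP'$ let all observations be $N(-\vep\sigma_1,\sigma_1^2)$. Under $\mathbb Q$ let the first $n$ be $N(\theta,1)$ and the others $N(-y\sigma_1/\sqrt{m-n},\sigma_1^2)$. Then $T'=\sum_{i\le m}X_i/(\sigma_1\sqrt m)$ tends to $-\infty$ in $\mathbb Q$-probability. Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\PP')$ has mean
\[
n\Big(\frac{\log(1+\theta^2)}2+\frac{\theta\vep}{\sigma_1}+\frac{\vep^2}2\Big)+\frac{(y-\vep\sqrt{m-n})^2}2\le(1-\eta+o(1))L
\]
and variance $O(n\theta^2+m\vep^2+y^2)=O(L)$. By Chebyshev's inequality,
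\[
\PP'(\mathcal A\cap\{T'\le c-1\})\ge e^{-(1-\eta/2)L}\big(\PP_\theta(\mathcal A)-o(1)\big).
\]
Lemma \ref{rigid}, applied with standard deviation $\sigma_1$, bounds the left side by $O(e^{-L})$. Thus $\PP_\theta(\mathcal A)\to0$. The mirror statement completes the proof. \qed

\section{Proof of Theorem 6}

We keep the notation of Appendix C and may assume that $d$ converges.

Lemma \ref{conv} gives $2L\,\E r\le\kappa+o(1)$ for every test. It also gives $2L\,\E[r;H^c]\to0$, and on $H$ we have $2Lr\le(1+o(1))M^2$. So by (\ref{wald}), for each $\eta>0$,
\[
2L\,\E r\le\E[2Lr;\ 2Lr\le Y^2+\eta]+o(1).
\]
With $s$ predetermined sizes, the variable $(2Lr-\eta)_+1\{2Lr\le Y^2+\eta\}$ lies between $0$ and $Y^2$ and takes at most $s-1$ positive values. Hence $2L\,\E r\le\kappa_s+\eta+o(1)$. This proves the upper bounds on the saving.

For attainment, let $\wt T$ be $T$ or $\wh T$, and put $Y_n=\wt T_n-c\sqrt{n/m}$. By Lemma \ref{wedge} or (\ref{bB}), and their mirrors, there is $R\sim\sqrt{2L}$ such that our plans cannot continue at a stage $n\ge m/2$ with
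\begin{equation}\label{stop}
|Y_n|>R\sqrt{r_n}+m^{-1/4}.
\end{equation}
Kolmogorov's inequality and (\ref{chi}) give
\begin{equation}\label{close}
\max\{|Y_n-Y|:\ r_n\le2L^{-1/2}\}=O_P(L^{-1/4}).
\end{equation}

For (I), fix $0<t_1<\dots<t_{s-1}$ and take the interim sizes $m-\lceil mt_j/(2L)\rceil$. By (\ref{stop}) and (\ref{close}), the plan has stopped by the size indexed by $t_j$ with probability at least $\PP_\theta\{Y^2>t_j\}-o(1)$. So
\[
2L\,\E r\ge\sum_j(t_j-t_{j-1})\PP_\theta\{Y^2>t_j\}-o(1).
\]
Now optimize over the $t_j$.

For (II), look first at a stage $n'$ of (\ref{grid}) with $r_{n'}\sim L^{-1/2}$. Look next at the first later stage $n''$ with $R\sqrt{r_{n''}}\le|Y_{n'}|-L^{-1/8}$, taking $n''=m$ if there is none. Look last at $m$. This test only skips stages, so it satisfies (\ref{req}).

Before rounding, successive values of $r_n$ on (\ref{grid}) have ratio at most $e^\rho$, and $m/L\to\infty$. Hence $R^2r_{n''}-Y^2\to0$ in probability. By (\ref{stop}) and (\ref{close}), the test has stopped by $n''$ with probability tending to one. Fatou's lemma gives $2L\,\E r\ge\kappa-o(1)$. The plan that uses all the stages stops no later, so it satisfies the same bound. \qed

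\end{document}
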